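# ON THE CRITICAL ERROR EXPONENTS OF DAMPED AND UNDAMPED INEXACT TWO-STEP NEWTON-TYPE METHODS WITH A NONDIFFERENTIABLE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inexact two-step Newton-type method for $F(x)+G(x)=0$ in Banach spaces, where $F'$ is Lipschitz and $G$ has normalized Lipschitz constant $N\in(0,1)$. The error in each step is at most $a$ times the $(1+b)$-th power of the length of the Newton correction. We determine how much of the classical condition $2L\eta\le(1-N)^2$ is lost for small $a$. Without damping, nothing is lost if and only if $b>1/2$. We find the loss asymptotically for $b<1/2$, and its logarithm for $b=1/2$. With any fixed damping factor in $(0,1)$, nothing is lost if and only if $b\ge1/4$, and for $b<1/4$ the loss has exact order $a^{4/(1-4b)}$. A three-dimensional example shows that no sequence of damping factors in $[0,1]$ improves this order.

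*Mathematics Subject Classification.* 65J15, 65H10, 47H09, 49M15.

*Key words and phrases.* Inexact two-step Newton-type method, nondifferentiable term, damping, majorizing sequence, semilocal convergence, lower bound.

## 1. Introduction

This study deals with the approximation of a solution $x^\star$ of

$$H(x):=F(x)+G(x)=0. \tag{1.1}$$

Here $F$ and $G$ map a convex subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$, and only $F$ is assumed Fréchet-differentiable. Throughout, $L>0$, $\eta>0$, $0<N<1$, the closed ball $\overline U(x_0,(1-N)/L)$ lies in $\mathcal D$, and $F'(x_0)$ has a bounded inverse. For all $x,y\in\mathcal D$ we assume

$$\begin{aligned}
\|F'(x_0)^{-1}H(x_0)\|&\le\eta,\\
\|F'(x_0)^{-1}(F'(x)-F'(y))\|&\le L\|x-y\|,\\
\|F'(x_0)^{-1}(G(x)-G(y))\|&\le N\|x-y\|.
\end{aligned}\tag{1.2}$$

Put $T(x)=x-F'(x)^{-1}H(x)$. The iteration $x_{n+1}=T(x_n)$ goes back to Zincenko [12]. It converges if

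$$2L\eta\le(1-N)^2; \tag{1.3}$$

see Zabrejko and Nguen [11] and Chen and Yamamoto [6]. If (1.3) fails, the scalar equation with $F(x)=x-Lx^2/2$ and $G(x)=-\eta-Nx$ has no real solution. We therefore assume (1.3) and write

$$\Delta=\sqrt{(1-N)^2-2L\eta}.$$

We consider the damped inexact two-step Newton-type method (DITSNTM)

$$y_n=T(x_n),\qquad x_{n+1}=(1-\lambda)x_n+\lambda(y_n-z_n)\qquad(n\ge0), \tag{1.4}$$

where $0<\lambda\le1$. The errors $z_n$ are arbitrary, subject to

$$\|z_n\|\le a\|y_n-x_n\|^{1+b}\qquad(a>0,\ b\ge0). \tag{1.5}$$

For $\lambda=1$ this is the method of Argyros and Hilout [2, (2.23) and Remark 3.10]. Taking $\lambda<1$ adds the correction $\epsilon(y_n-x_n)$, with $\epsilon=1-\lambda$, which they suggest in [2, Remark 2.4(f)].

Replace $F$ by $\xi\mapsto LF'(x_0)^{-1}F(x_0+\xi/L)$, and $G$ likewise. This leaves $N$ and $\Delta$ unchanged, and replaces $\eta$ by $L\eta$ and $a$ by $aL^{-b}$. So **from now on $L=1$, $x_0=0$ and $F'(0)=I$.**

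Fix $N,\lambda,a,b$. Call $\Delta\in[0,1-N)$ *safe* if, for all spaces and operators as above with this $\Delta$, every sequence obeying (1.4) and (1.5) is well defined and converges to a solution. Since $\eta$ is only an upper bound, every value larger than a safe one is safe. The *loss* is the infimum of $\Delta^2$ over safe values, or $(1-N)^2$ if there are none. It is the amount by which the right side of (1.3) must be lowered.

Earlier criteria charge the errors at first order. When the center-Lipschitz constant $L_0$ of [2] equals $L$, the majorizing sequence used there needs $\Delta^2\ge4a\eta^{1+b}$, however it is analyzed (Proposition 3.5). For $G=0$, residual controls were studied by Guo [9], Shen and Li [10], and Ferreira and Svaiter [8]. The tolerance in [8] is also proportional to $\Delta^2$ for small $\Delta$. Argyros and George [1] weaken conditions for (1.1) in another way, by computing the Lipschitz constants on smaller domains. We know of no earlier determination of the loss.

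We prove that, for fixed $N$, $\lambda$ and $b$, the loss behaves as follows when $a\to0$.

| | $\lambda=1$ | $0<\lambda<1$ |
|---|---|---|
| $0\le b<1/4$ | $\sim(A_ba)^{2/(1-2b)}$ | $\asymp a^{4/(1-4b)}$ |
| $1/4\le b<1/2$ | $\sim(A_ba)^{2/(1-2b)}$ | $0$ |
| $b=1/2$ | $\exp\big(-(1+o(1))\sqrt{2/N}\,/a\big)$ | $0$ |
| $b>1/2$ | $0$ | $0$ |

An entry $0$ means that $\Delta=0$ is safe for all sufficiently small $a$. The sign $\asymp$ denotes two-sided bounds with positive constants, and

$$A_b=\frac{(2N)^{1-b}\,\Gamma(1+b)\,\Gamma(\tfrac12-b)}{\sqrt\pi}. \tag{1.6}$$

The lower bound in the last column persists for variable damping factors in $[0,1]$, even if they are chosen with full knowledge of the equation and the errors.

Our approach is to majorize the distance from the exact iteration, rather than the length of the inexact path. Without damping, $G$ can reflect the accumulated error, which then enters the next correction in full. With damping, an error made $k$ steps earlier has only about $k^{-1/2}$ of that effect. This is the phenomenon behind the Krasnosel'skii–Mann estimates of Baillon and Bruck [3], Cominetti, Soto and Vaisman [7] and, with errors, Bravo, Cominetti and Pavez-Signé [5]. We borrow their random walk idea. Their bounds involve the diameter of the orbit, which is too large here, so we prove a version relative to a moving reference orbit (Lemma 2.3).

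Section 2 gives the convergence theorems. Section 3 gives the matching examples, the comparison with [2], and an application to residual controls.

## 2. Semilocal convergence analysis of (DITSNTM)

We begin with the majorizing sequence of the exact method. Variable damping factors are allowed in the first lemma, for use in Section 3.

**Lemma 2.1.** *Let $\lambda_n\in[0,1]$. Define*

$$\phi(r)=\frac{r^2-\Delta^2}{2(N+r)},\qquad r_0=1-N,\qquad d_n=\phi(r_n),\qquad r_{n+1}=r_n-\lambda_nd_n,$$

*and put $e_n=r_n-\Delta$, $\rho_n=N+r_n$, $t_n=1-\rho_n$. Then $e_n$ and $d_n$ are positive and nonincreasing, and*

$$\frac{r_ne_n}2\le d_n\le\min\Big\{\frac{r_n}2,\ \frac{r_n^2}{2N},\ \frac{r_ne_n}N\Big\}, \tag{2.1}$$

$$\rho_{n+1}d_{n+1}=\big(\rho_n-\lambda_nr_n+\tfrac12\lambda_n^2d_n\big)d_n, \tag{2.2}$$

$$d_{n+1}\ge\Big(1-\frac{\lambda_nr_n}{\rho_n}\Big)d_n\ge\frac N{\rho_n}d_n. \tag{2.3}$$

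*If $\lambda_n=\lambda>0$ for all $n$, then $e_n\le2/(\lambda n)$ for $n\ge1$.*

*Proof.* We have $d_n=e_n(r_n+\Delta)/(2\rho_n)$. Thus $e_n>0$ implies $0<d_n<e_n$, and so $0<e_{n+1}\le e_n$. Since $\phi$ is increasing, $d_{n+1}\le d_n$. The bounds (2.1) follow from $\max\{N,r_n\}\le\rho_n\le1$.

Expanding $(r_{n+1}^2-\Delta^2)/2$ gives (2.2), and $\rho_{n+1}\le\rho_n$ then gives (2.3). Finally, $e_{n+1}\le e_n-\lambda e_n^2/2$ implies $1/e_{n+1}\ge1/e_n+\lambda/2$. □

For the rest of this section $\lambda_n=\lambda$. Let $w_0=0$ and $w_{n+1}=(1-\lambda)w_n+\lambda T(w_n)$ be the exact iterates. Write

$$u_n=\|x_n-w_n\|,\qquad \kappa_n=\frac{u_n}{d_n},\qquad S_n=\|y_n-x_n\|,\qquad P=\exp(3/N^2).$$

Part (b) of the next lemma is the classical majorant argument.

**Lemma 2.2.** (a) *The map $T$ is defined on $\overline U(0,1-N)$, and for $x,w$ in this ball,*

$$\|T(x)-T(w)\|\le\frac{N+\|T(w)-w\|+\frac12\|x-w\|}{1-\|x\|}\,\|x-w\|. \tag{2.4}$$

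(b) *We have $\|w_n\|\le t_n$ and $\|T(w_n)-w_n\|\le d_n$. The $w_n$ converge to a solution $x^\star$, and $\|w_n-x^\star\|\le e_n$.*

(c) *If $u_n\le r_n/10$, then $\|x_n\|<1-N$, and*

$$\|y_n-T(w_n)\|\le u_n,\qquad S_n\le d_n+2u_n\le0.7\,r_n, \tag{2.5}$$

$$u_{n+1}\le\Big(1-\frac{\lambda r_n}{\rho_n}+\frac{\lambda(d_n+2u_n)}N\Big)u_n+\lambda\|z_n\|, \tag{2.6}$$

$$\kappa_{n+1}\le\Big(1+\frac{\lambda(d_n+2u_n)}{N^2}\Big)\kappa_n+\frac{\lambda\rho_n\|z_n\|}{Nd_n}. \tag{2.7}$$

(d) *If $u_k\le r_k/10$ for $k<n$ and $\sum_{k<n}\lambda u_k\le1$, then*

$$\kappa_n\le\frac PN\sum_{k<n}\frac{\lambda\|z_k\|}{d_k}. \tag{2.8}$$

*Proof.* (a) The Banach lemma gives $\|F'(x)^{-1}\|\le1/(1-\|x\|)$. Now apply (1.2) to the identity

$$\begin{aligned}F'(x)(T(x)-T(w))={}&[F(w)-F(x)-F'(x)(w-x)]+[G(w)-G(x)]\\&+[F'(w)-F'(x)](T(w)-w).\end{aligned}$$

(b) Suppose $\|w_n\|\le t_n$ and $\|H(w_n)\|\le\rho_nd_n$, as is true for $n=0$. Then $\|T(w_n)-w_n\|\le d_n$, so $\|w_{n+1}\|\le t_{n+1}$. By (1.2) and (2.2),

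$$\|H(w_{n+1})\|\le(1-\lambda)\rho_nd_n+\tfrac12\lambda^2d_n^2+N\lambda d_n=\rho_{n+1}d_{n+1}.$$

The remaining assertions follow from $\sum_{k\ge n}\lambda d_k=e_n\to0$.

(c) We have $\|x_n\|\le t_n+u_n<1-N$. With $x=x_n$ and $w=w_n$, the fraction in (2.4) is at most

$$\frac{N+d_n+u_n/2}{\rho_n-u_n}=\frac N{\rho_n}+\frac{d_n+u_n/2+Nu_n/\rho_n}{\rho_n-u_n}.$$

The left side is at most $1$, which gives (2.5). The right side is at most $N/\rho_n+(d_n+2u_n)/N$, which gives (2.6). Dividing by $d_{n+1}$ and using (2.3) gives (2.7).

(d) Iterate (2.7), using $\kappa_0=0$ and $\sum_k\lambda d_k\le1$. □

The next lemma expresses the gain from damping.

**Lemma 2.3.** *Let $0<\lambda<1$, $\sigma=\sqrt{\lambda(1-\lambda)}$, $\ell\ge1$, and $d,V,Z\ge0$. Let $x_i,y_i$ $(0\le i\le\ell)$ be points of a normed space with*

$$\|x_{i+1}-(1-\lambda)x_i-\lambda y_i\|\le Z\qquad(i<\ell).$$

*Assume that, for $0\le i\le j\le\ell$,*

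$$\|y_i-y_j\|\le\|x_i-x_j\|\le V+\lambda(j-i)d,\qquad\|x_i-y_j\|\le V+\big(1+\lambda(j-i)\big)d.$$

*Then*

$$\|x_\ell-y_\ell\|\le d+\frac2\sigma\Big(\frac V{\sqrt\ell}+Z\sqrt\ell\Big). \tag{2.9}$$

*Proof.* Consider states $(i,j,\iota)$ with $0\le i\le j\le\ell$ and $\iota\in\{0,1\}$. Give such a state the *height* $h=\lambda(j-i)+\iota$. Give it the *cost* $\|x_i-x_j\|$ if $\iota=0$, and $\|x_i-y_j\|$ if $\iota=1$. The cost is at most $V+hd$, and it vanishes when $h=0$.

Define a Markov chain by the following moves.

- From $(i,j,1)$, go to $(i-1,j,1)$ with probability $1-\lambda$, and to $(i-1,j,0)$ with probability $\lambda$.
- From $(i,j,0)$ with $i<j$, go to $(i,j-1,0)$ with probability $1-\lambda$, and to $(i,j-1,1)$ with probability $\lambda$.

Expand $x_i$ in the first case, using $\|y_{i-1}-y_j\|\le\|x_{i-1}-x_j\|$, and expand $x_j$ in the second. In both cases the cost before a move is at most $Z$ plus the expected cost after it.

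Start at $(\ell,\ell,1)$. Stop when the height is $0$ or after $\ell$ moves, whichever comes first, so that no index becomes negative. Let $\tau$ be the number of moves, and $h_k$ the height after $k$ moves. Each move changes the height by an amount of modulus less than $1$, with conditional mean $0$ and conditional variance $\sigma^2$. Hence $\mathbb Eh_\tau=h_0=1$. Since $h_\tau>0$ forces $\tau=\ell$,

$$\|x_\ell-y_\ell\|\le d+V\,\mathbb P(h_\tau>0)+Z\,\mathbb E\tau\le d+\Big(\frac V\ell+Z\Big)\mathbb E\tau .$$

A standard stopping argument bounds $\mathbb E\tau$. Put $R=\sigma\sqrt\ell$, and let $\tau'$ be the smaller of $\tau$ and the first time at which $h_k\ge R$. Then $0\le h_{\tau'}\le R+1$ and $\mathbb Eh_{\tau'}=1$. Therefore

$$\sigma^2\,\mathbb E\tau'=\mathbb Eh_{\tau'}^2-1\le R,\qquad\mathbb P(\tau'<\tau)\le1/R.$$

It follows that $\mathbb E\tau\le R/\sigma^2+\ell/R=2\sqrt\ell/\sigma$, which proves (2.9). □

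We can now prove the main convergence theorem.

**Theorem 2.4.** *Let $0<\lambda<1$. There is $\varepsilon=\varepsilon(N,\lambda)>0$ with the following property. Assume either*

$$b\ge\tfrac14\ \text{ and }\ a\le\varepsilon,\qquad\text{or}\qquad0\le b<\tfrac14\ \text{ and }\ a\le\varepsilon\,\Delta^{1/2-2b}. \tag{2.10}$$

*Then every sequence obeying (1.4) and (1.5) is well defined, stays in $U(0,1-N)$, and converges to $x^\star$. Moreover,*

$$\|x_n-x^\star\|\le e_n+\tfrac1{10}r_n\sqrt{e_n},\qquad\|y_n-x_n\|\le\frac9N\,r_n^{3/2}\sqrt{e_n}. \tag{2.11}$$

*Proof.* Put

$$\beta=\min\{b,\tfrac14\},\quad g_n=r_n^{3/2}\sqrt{e_n},\quad M=\frac9N,\quad K=\frac{8PM^2}N,\quad\bar r=\frac{N(1-N)}4 .$$

With $\sigma$ as in Lemma 2.3, choose $\varepsilon$ so that

$$K\varepsilon\le\min\Big\{\frac N{10},\,4\sqrt{\bar r}\Big\},\qquad\frac2\sigma\big(16KN^{-3/2}+8M^2\big)\varepsilon\le\frac1N. \tag{2.12}$$

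Note that $Nd_n\le g_n\le r_n^2$, and that $a\le\varepsilon r_n^{1/2-2\beta}$ by (2.10). We show by induction that

$$\text{(I}_n)\quad u_n\le\frac{K\varepsilon d_n}{\sqrt{e_n}},\qquad\qquad\text{(II}_n)\quad S_n\le Mg_n .$$

By (2.1) and (2.12), (I$_k$) implies

$$u_k\le\frac{K\varepsilon}N\,r_k\sqrt{e_k}\le\frac{r_k\sqrt{e_k}}{10}\le\frac{r_k}{10}, \tag{2.13}$$

so Lemma 2.2(c) applies at index $k$. Assume (I$_k$) and (II$_k$) for all $k<n$.

*Proof of* (I$_n$). For $k<n$ we have $S_k\le1$ by (2.5). Hence

$$\|z_k\|\le aS_k^{1+\beta}\le aM^2r_k^{2\beta}g_k\le\varepsilon M^2r_k^2\sqrt{e_k}. \tag{2.14}$$

Since $\lambda d_k=e_k-e_{k+1}$,

$$\sum_{k<n}\lambda u_k\le K\varepsilon\int_0^1s^{-1/2}\,ds\le1 .$$

Also $\lambda/d_k=(e_k-e_{k+1})/d_k^2\le4(e_k-e_{k+1})/(r_ke_k)^2$. So (2.8) and (2.14) give

$$\kappa_n\le\frac{4PM^2\varepsilon}N\sum_{k<n}\frac{e_k-e_{k+1}}{e_k^{3/2}}\le\frac{4PM^2\varepsilon}N\int_{e_n}^\infty s^{-3/2}\,ds=\frac{K\varepsilon}{\sqrt{e_n}} .$$

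*Proof of* (II$_n$). If $r_n>\bar r$, then (2.5), (2.13) and (2.12) give

$$S_n\le\big(1+2K\varepsilon\,\bar r^{-1/2}\big)\frac{g_n}N\le Mg_n .$$

Suppose now that $r_n\le\bar r$, and put $\ell=\lfloor N/(2r_n)\rfloor$. Then $1\le N/(4r_n)\le\ell\le1/r_n$. By (2.1), $r_{k+1}\ge r_k/2$ and

$$\frac1{r_{k+1}}-\frac1{r_k}=\frac{\lambda d_k}{r_kr_{k+1}}\le\frac1N .$$

Hence $r_k\le2r_n$ for $\max\{0,n-\ell\}\le k\le n$. As $2r_n<r_0$, this shows that $n>\ell$. In the same range, $e_{k+1}\ge(1-2r_n/N)e_k$. Since $(1-s)^{1/s}\ge1/4$ for $0<s\le1/2$, we obtain

$$r_k\le2r_n,\qquad e_k\le4e_n\qquad(n-\ell\le k\le n). \tag{2.15}$$

We apply Lemma 2.3 to the points $x_k,y_k$ with $n-\ell\le k\le n$. For $i\le j$ in this range, Lemma 2.2(b) and (2.13) give $\|x_i-x_j\|\le1.2\,r_i-r_j$. Together with (2.5), this yields

$$N+S_j+\tfrac12\|x_i-x_j\|\le N+0.8\,r_i\le1-\|x_i\| .$$

Thus $\|y_i-y_j\|\le\|x_i-x_j\|$ by (2.4).

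Next compare $x_i,x_j,y_j$ with $w_i,w_j,T(w_j)$. By Lemma 2.2(b) and (2.5), the other hypotheses of Lemma 2.3 hold with

$$d=d_{n-\ell},\qquad V=2\max_{n-\ell\le k\le n}u_k,\qquad Z=\max_{n-\ell\le k<n}\|z_k\| .$$

By (2.1) and (2.13)–(2.15),

$$d\le\frac{8g_n}N,\qquad V\le\frac{8K\varepsilon}N\,r_n\sqrt{e_n},\qquad Z\le8\varepsilon M^2r_n^2\sqrt{e_n}.$$

Therefore (2.9) and (2.12) give

$$S_n\le\frac{8g_n}N+\frac2\sigma\big(16KN^{-3/2}+8M^2\big)\varepsilon g_n\le Mg_n .$$

The induction is complete. Estimates (2.11) follow from (II$_n$), (2.13) and Lemma 2.2(b). □

We turn to the undamped method. For $\Delta>0$, define

$$\Lambda_b(\Delta)=A_b\,\Delta^{2b-1}\quad(0\le b<\tfrac12),\qquad\Lambda_{1/2}(\Delta)=\sqrt{2N}\,\ln\frac1\Delta .$$

**Lemma 2.5.** *Let $\lambda=1$ and $\Sigma_b=\sum_{n\ge0}d_n^b$. If $1/2<b\le1$, then $\Sigma_b\le2/(2b-1)$. If $0<b\le1/2$, then $2b\Sigma_b\sim\Lambda_b(\Delta)$ as $\Delta\downarrow0$.*

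*Proof.* We have $r_n-r_{n+1}=d_n$, and $\phi$ is increasing. With (2.3), this gives

$$d_n^b\le\int_{r_{n+1}}^{r_n}\phi(r)^{b-1}\,dr\le\Big(1+\frac{r_n}N\Big)d_n^b . \tag{2.16}$$

The first claim follows from $\phi(r)\ge(r-\Delta)^2/2$.

Let $b\le1/2$. As $\Delta\downarrow0$, the integral of $\phi^{b-1}$ over $(\Delta,1-N]$ tends to infinity. Its part over $[\delta,1-N]$ stays bounded for each fixed $\delta>0$. Hence (2.16) gives

$$\Sigma_b\sim(2N)^{1-b}\int_\Delta^{1-N}(r^2-\Delta^2)^{b-1}\,dr .$$

For $b=1/2$ the last integral is asymptotic to $\ln(1/\Delta)$. For $b<1/2$ it is asymptotic to

$$\Delta^{2b-1}\int_1^\infty(s^2-1)^{b-1}\,ds=\Delta^{2b-1}\,\frac{\Gamma(b)\,\Gamma(\frac12-b)}{2\sqrt\pi}. \qquad\square$$

**Theorem 2.6.** *Let $\lambda=1$.*

(a) *If $b>1/2$ and $a\le N\min\{2b-1,1\}/(20P)$, then every $\Delta\in[0,1-N)$ is safe.*

(b) *Let $0\le b\le1/2$ and $0<\alpha<1$. Every sufficiently small $\Delta>0$ is safe for $a=\alpha/\Lambda_b(\Delta)$.*

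*Proof.* Put $\beta=\min\{b,1\}$. If $\kappa_k\le1/5$, then $u_k\le r_k/10$ and $S_k\le1.4\,d_k\le1$, so $\|z_k\|\le2ad_k^{1+\beta}$. By (2.8) and induction,

$$\kappa_n\le\frac{2Pa}N\sum_{k<n}d_k^\beta\quad\text{as long as the right side is at most }\tfrac15 . \tag{2.17}$$

With Lemma 2.5, this proves (a).

For (b), fix a small $\delta>0$, and let $m$ be the first index with $r_m\le\delta$. As $\Delta\downarrow0$, we have $a\to0$, while $m$ stays bounded because $e_n\le2/n$. By (2.17), $\max_{n\le m}\kappa_n\to0$, uniformly over the operators and the errors. It suffices to show that $u_n\le r_n/10$ for $n\ge m$, and that $u_n\to0$.

*Case $b>0$.* We use a discrete form of Bihari's argument [4]. Choose $Q>0$ with $(1+2Q)^{-b}<1-\alpha$, and put $C=2Q(1+2Q)/N^2$. Take $\delta$ so small that $Q\delta\le N/5$ and

$$1-C\delta-(1+\delta/N)\alpha>(1+2Q)^{-b}. \tag{2.18}$$

Suppose $\kappa_k\le Q$ for $m\le k\le n$. For these $k$, (2.1) gives $u_k\le r_k/10$. With $W_k=1+2\kappa_k$, (2.5) and (2.7) give

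$$W_{k+1}\le W_k+Cd_k+2a(1+\delta/N)\,d_k^b\,W_k^{1+b}.$$

The function $W\mapsto W^{-b}$ is convex and decreasing, $W_k\ge1$, and $\sum_{k\ge m}d_k\le\delta$. Hence

$$W_{n+1}^{-b}\ge W_m^{-b}-C\delta-(1+\delta/N)\,2ab\,\Sigma_b .$$

The right side does not depend on $n$. By Lemma 2.5, it tends to the left side of (2.18) as $\Delta\downarrow0$. So for small $\Delta$, induction gives $u_n\le Qd_n$ for all $n\ge m$.

*Case $b=0$.* Now $2a=\alpha\Delta/N$. Take $\delta=N(1-\alpha)/16$, and suppose $u_n\le\delta r_n$ for some $n\ge m$. This holds for $n=m$ when $\Delta$ is small. By (2.1), (2.5) and (2.6),

$$u_{n+1}\le(1-\omega_n)u_n+ad_n,\qquad\omega_n=\frac{(1-4\delta/N)r_n-\alpha\Delta}N,$$

where $(1-\alpha)\Delta/(2N)\le\omega_n<1$. Since $2Nd_n\le r_n^2-\Delta^2$,

$$N(r_n\omega_n-d_n)\ge\frac{(\Delta-\alpha r_n)^2}2+\Big(\frac{1-\alpha^2}2-\frac{4\delta}N\Big)r_n^2\ge\frac{1-\alpha}2\,Nd_n .$$

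Once $a\le\delta(1-\alpha)/2$, it follows that $u_{n+1}\le\delta(r_n-d_n)=\delta r_{n+1}$. So these inequalities hold for all $n\ge m$. Since $\inf_{n\ge m}\omega_n>0$ and $d_n\to0$, we get $u_n\to0$. □

## 3. Special cases, lower bounds and applications

One family of quadratic equations supplies all the lower bounds.

**Example 3.1.** Let $\mathcal D=\mathcal X=\mathcal Y=\mathbb R\times\mathbb C$, regarded as a real space with norm $\|(p,q)\|=|p|+|q|$. For a real angle $\theta$, define

$$F(p,q)=\big(p-\tfrac12p^2,\ q-pq\big),\qquad G(p,q)=\big(-\eta-Np,\ -N\exp(i\theta)\,q\big).$$

Then $F'(p,q)(h,k)=(h,k)-(ph,\ pk+qh)$, so (1.2) holds with $L=1$.

Use damping factors $\lambda_n\in[0,1]$, and errors $z_n$ whose first coordinate is zero. Solving the triangular Newton system shows that all iterates are defined, and that in the notation of Lemma 2.1,

$$x_n=(t_n,q_n),\qquad y_n=(t_n+d_n,\ \zeta_nq_n),\qquad\zeta_n=\frac{N\exp(i\theta)+d_n}{\rho_n}.$$

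In particular,

$$S_n=d_n+|\zeta_n-1|\,|q_n| . \tag{3.1}$$

The map $T$ is continuous on $\{p\le1-N\}$. So $x_n$ can converge to a solution only if $S_n\to0$.

A slow rotation defeats every damping rule.

**Theorem 3.2.** *Let $0\le b\le1/4$ and $0<\delta\le1-N$. Assume*

$$\delta^{1/2-2b}\le\frac{N^2a}8,\qquad0\le\Delta\le\frac\delta4 . \tag{3.2}$$

*In Example 3.1, take $\theta=\sqrt\delta$ and*

$$z_n=\big(0,\ -aS_n^{1+b}\,q_n/|q_n|\big),$$

*where $q_n/|q_n|$ is read as $1$ if $q_n=0$. Then (1.5) holds, and for every sequence $\lambda_n\in[0,1]$ we have $S_n\ge\delta^2/16$ for all $n$. Hence $x_n$ does not converge to a solution.*

*Proof.* As long as $r_n\ge\delta/2$, we have $S_n\ge d_n\ge\phi(\delta/2)\ge\delta^2/16$. We may therefore assume that there is a first index $m$ with $r_m\le\delta$. Since $r_0\ge\delta$ and $r_{k+1}\ge r_k/2$, we have $r_m\ge\delta/2$.

For $n\ge m$,

$$\operatorname{Re}\zeta_n\ge\frac{N\cos\theta}{N+\delta}\ge1-\frac{2\delta}N,\qquad|\zeta_n-1|\ge N\sin\theta\ge\nu:=\frac{N\sqrt\delta}2 .$$

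Taking the component of $q_{n+1}$ in the direction $q_n/|q_n|$ gives

$$|q_{n+1}|\ge\Big(1-\frac{2\lambda_n\delta}N\Big)|q_n|+\lambda_naS_n^{1+b}.$$

Put $s_n=d_n+\nu|q_n|$, so that $s_n\le S_n$ by (3.1). Using (2.3), we obtain

$$s_{n+1}\ge s_n+\lambda_ns_n\Big(\nu a\,s_n^b-\frac{2\delta}N\Big).$$

If $s_n\ge\delta^2/16$, then (3.2) gives

$$\nu a\,s_n^b\ge\tfrac14Na\,\delta^{1/2+2b}\ge\frac{2\delta}N .$$

Since $s_m\ge\delta^2/16$, the sequence $(s_n)_{n\ge m}$ is nondecreasing. □

For the undamped method a reflection does more harm, and it gives the exact constant.

**Theorem 3.3.** *Let $\lambda=1$, $0\le b\le1/2$ and $\alpha>1$. No sufficiently small $\Delta>0$ is safe for $a=\alpha/\Lambda_b(\Delta)$. Convergence fails already in $\mathbb R^2$ with the $\ell^1$ norm.*

*Proof.* Take $\theta=\pi$ in Example 3.1, and restrict $q$ to real values. Fix $\delta>0$ so small that $\gamma=1-3\delta/N$ is positive and $\gamma^{1+3b}\alpha>1$. Let $m$ be the first index with $r_m\le\delta$. It stays bounded as $\Delta\downarrow0$. For $n\ge m$, put

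$$\mu_n=-\zeta_n=\frac{N-d_n}{\rho_n}\in[\gamma,1).$$

Take $z_n=0$ for $n<m$, so that $q_m=0$. For $n\ge m$, take $z_n=(0,\pm aS_n^{1+b})$, with the sign that makes

$$|q_{n+1}|=\mu_n|q_n|+aS_n^{1+b}.$$

Put $s_n=d_n+2|q_n|$. Then $S_n\ge\mu_ns_n$ by (3.1), and $d_{n+1}\ge\mu_nd_n$ by (2.3). Hence

$$s_{n+1}\ge\mu_n(1+\xi_n)s_n,\qquad\xi_n=2a(\gamma s_n)^b. \tag{3.3}$$

It suffices to show that $s_n$ does not tend to $0$. If $b=0$, this holds because

$$\mu_n(1+\xi_n)\to\frac{N+\alpha\Delta}{N+\Delta}>1 .$$

Let $b>0$. If $\gamma(1+\xi_n)\ge1$ for some $n\ge m$, then (3.3) shows inductively that $s_k$ is nondecreasing for $k\ge n$. Suppose instead that $\gamma(1+\xi_n)<1$ for all $n\ge m$.

Put $\Pi_n=d_m\mu_m\cdots\mu_{n-1}$. By (2.2),

$$\frac{\mu_kd_k}{d_{k+1}}=\frac{N-d_k}{N+d_k/2}\cdot\frac{\rho_k-d_k}{\rho_k}\ge1-\frac{3d_k}N .$$

Since $\sum_{k\ge m}d_k\le\delta$, we get $\Pi_n\ge\gamma d_n$.

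The numbers $W_n=s_n/\Pi_n$ satisfy $W_m=1$ and $W_{n+1}\ge(1+\xi_n)W_n$. Therefore

$$W_n^{-b}-W_{n+1}^{-b}\ge b\,\xi_n(1+\xi_n)^{-1-b}\,W_n^{-b}\ge2ab\,\gamma^{1+3b}d_n^b .$$

Summing gives $1\ge2ab\,\gamma^{1+3b}\sum_{n\ge m}d_n^b$. By Lemma 2.5, the right side tends to $\gamma^{1+3b}\alpha>1$ as $\Delta\downarrow0$. This is a contradiction for small $\Delta$. □

**Corollary 3.4.** *For fixed $N\in(0,1)$, $\lambda\in(0,1]$ and $b\ge0$, the loss as $a\to0$ is given by the table in Section 1.*

*Proof.* The zero entries are Theorems 2.4 and 2.6(a).

For $\lambda<1$, $b<1/4$ and small $a$, Theorems 3.2 and 2.4 place the loss between

$$\tfrac1{16}\big(N^2a/8\big)^{4/(1-4b)}\qquad\text{and}\qquad(a/\varepsilon)^{4/(1-4b)} .$$

For $\lambda=1$ and $b\le1/2$, let $0<\alpha<1<\alpha'$. For small $a$, Theorems 3.3 and 2.6(b) place the square root of the loss between $\Lambda_b^{-1}(\alpha'/a)$ and $\Lambda_b^{-1}(\alpha/a)$. Now let $\alpha$ and $\alpha'$ tend to $1$. □

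We next show that no analysis of the majorizing sequence in [2] can reach these results. For $L_0=L=1$, the sequence of [2, Remark 3.10] is given by $\bar t_0=0$, $\bar s_0=\eta$, and

$$\begin{aligned}
\bar t_{n+1}&=\bar s_n+a(\bar s_n-\bar t_n)^{1+b},\\
\bar s_{n+1}&=\bar t_{n+1}+\frac{(\bar t_{n+1}-\bar s_n)^2+(\bar s_n-\bar t_n)^2+2c_n(\bar t_{n+1}-\bar s_n)+2N(\bar t_{n+1}-\bar t_n)}{2(1-\bar t_{n+1})}.
\end{aligned}$$

Both choices of $c_n$ offered there satisfy $c_n\ge1+\bar s_n$.

**Proposition 3.5.** *If $\bar t_n\le\bar s_n\le\bar t_{n+1}<1$ and $c_n\ge1+\bar s_n$ for all $n$, then $\Delta^2\ge4a\eta^{1+b}$.*

*Proof.* Put $f(t)=t^2/2-(1-N)t+\eta$ and $E_n=(1-\bar t_n)(\bar s_n-\bar t_n)-f(\bar t_n)$. Then $E_0=0$. Expanding $f(\bar t_{n+1})$ about $\bar t_n$ gives

$$E_{n+1}-E_n=(c_n+1-\bar s_n)(\bar t_{n+1}-\bar s_n)\ge2(\bar t_{n+1}-\bar s_n).$$

So $E_n\ge2a\eta^{1+b}$ for $n\ge1$. The two sequences have a common limit $\bar t$, and $E_n\to-f(\bar t)\le\Delta^2/2$. □

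For example, take a fixed relative error ($b=0$) and let $\Delta\to0$. The sequence of [2] certifies at most $a=O(\Delta^2)$. The true tolerance is asymptotic to $\Delta/(2N)$ without damping, and has order $\sqrt\Delta$ with fixed damping.

**Application 3.6** (Residual control). Suppose that $x_{n+1}=x_n+\lambda v_n$, where an inner solver delivers $v_n$ with

$$\|F'(x_n)v_n+H(x_n)\|\le a'\|H(x_n)\|^{1+b}$$

in the normalization of Section 1. This is (1.4) with $z_n=y_n-x_n-v_n$.

On $\overline U(0,1-N)$ we have $\|F'(x)^{-1}\|\le1/N$ and $\|F'(x)\|\le2$. So (1.5) holds there with $a=2^{1+b}a'/N$. The proofs in Section 2 use (1.5) only at iterates already known to lie in this ball, so Theorems 2.4 and 2.6 apply.

In particular, for fixed $\lambda\in(0,1)$, a residual control of order $5/4$ with $a'\le2^{-5/4}N\varepsilon(N,\lambda)$ gives convergence under (1.3) alone, including the case of equality.

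**Remark 3.7.** (a) The assumption $N>0$ is used throughout, and the admissible values of $a$ in Theorems 2.4 and 2.6(a) tend to $0$ with $N$. The table makes no claim for $N=0$.

(b) The convergence theorems hold whatever the center-Lipschitz constant $L_0\le L$ is, but they do not exploit a strict inequality. Optimality refers to the class defined by (1.2).

(c) For the damped method with $b<1/4$, we have determined the order of the loss but not its leading constant.
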